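# How much can be gained over weighted least squares in mixtures with known mixing probabilities?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider samples from a mixture of $p$ sub-populations with unknown positive densities, in which each subject has a known vector of membership probabilities taking one of $m$ values. We determine the largest factor by which a semiparametric efficient estimator of the sub-population distribution functions can reduce the variance of optimally weighted least squares. If all odds ratios between the membership probabilities and the outcome are at most $R$, this factor is
$$
\left[\frac{\sinh\{(\log R)/2\}}{r\sinh\{(\log R)/(2r)\}}\right]^2,\qquad r=\min(p,\,m-p+1).
$$
No regular estimator gains more, either for a distribution function or for the mean of any square integrable function of the outcome. Explicit designs approach the factor for every $p$, $m$ and $R$. The proof rests on a sharp converse of the series-parallel inequality. For distribution functions we also find the largest gain under each fixed design. In backcross interval mapping without interference, the efficiency of optimally weighted least squares is always at least $3/4$, and this constant is best possible.

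**AMS 2000 subject classifications:** Primary 62G05, 62G20; secondary 26D15.

**Keywords and phrases:** Asymptotic relative efficiency, Kantorovich inequality, mixed samples, odds ratio, semiparametric efficiency.

## 1. Introduction

Genetic studies often record a trait without the genotype that is thought to influence it. In quantitative trait locus (QTL) mapping, the markers on either side of a locus give the probability of each genotype at that locus. In a kin-cohort study, the genotype of a proband gives the corresponding probabilities for a relative. Each outcome is then drawn from a mixture with known weights, and the aim is to estimate the components.

To be specific, let $Q$ take $m$ distinct probability vectors $u_1,\dots,u_m$ as values, with probabilities $\pi_1,\dots,\pi_m>0$. We call the law of $Q$ the design, and assume that the $u_k$ span $\mathbb R^p$, $p\ge2$. Given $Q=u_k$, the outcome $S$ has density
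$$
g_k(s)=u_k^Tf(s),\qquad f=(f_1,\dots,f_p)^T, \tag{1}
$$
with respect to a $\sigma$-finite measure $\nu$ on an arbitrary space. Throughout, the densities $f_j$ are positive and otherwise unspecified. From independent copies of $(Q,S)$ we wish to estimate $\theta=\int hf\,d\nu$. Here $h$ is a known real function that is square integrable under each $f_j$ and is not almost everywhere constant. The main case is $h(s)=I(s\le t)$, for which $\theta$ is the vector $F(t)$ of distribution functions.

Since $E\{h(S)\mid Q\}=Q^T\theta$, one can regress $h(S)$ on $Q$. Versions of this method appear in Haley and Knott (1992), Xu (1998) and Fine et al. (2004), and in the work on mixtures with varying concentrations (Ryzhov, 2004; Maiboroda and Sugakova, 2012). Optimally weighted least squares (OWLS) is efficient when only the conditional mean is modelled (Chamberlain, 1987); see Kurbucz (2026) for a recent treatment with latent classes. Model (1) restricts the whole conditional law, however. Ma and Wang (2012) derived its efficiency bound for $F(t)$, constructed an estimator attaining the bound, and showed that OWLS in general does not attain it. In their simulations the two estimators were nevertheless almost indistinguishable. This leaves open how large the improvement can ever be.

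The classical tool for such a question is the inequality of Kantorovich (1948). It shows that weights whose ratios to the optimal ones vary by a factor $R$ inflate a variance by at most $(1+R)^2/(4R)$; see Tukey (1948), and Bloomfield and Watson (1975) and Knott (1975) for determinant versions. These results compare two weightings of the same regression. We know of no sharp comparison with the efficiency bound of model (1).

We give such a comparison in terms of the largest odds ratio $R$ between $Q$ and $S$. The best constant grows like $R^{1-1/r}/r^2$, with $r=\min(p,m-p+1)$, whereas the Kantorovich constant grows like $R/4$. It never exceeds $(R-1)^2/(R\log^2R)$, whatever the number of sub-populations. We also compute the largest gain in estimating $F(t)$ under any fixed design. The two genetic applications turn out to be quite different. In a backcross without interference the gain is at most $4/3$, while with a small genotyped subsample it can be arbitrarily large.

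Section 2 describes the two variances to be compared. Section 3 states the bound and its sharpness, and Section 4 presents the inequality behind it. Fixed designs are treated in Section 5 and genetic examples in Section 6. Section 7 discusses the scope of the results. All proofs are in the Appendix.

## 2. Two asymptotic variances

### 2.1. The optimally weighted least squares estimator

Let $\sigma_k^2=\operatorname{var}\{h(S)\mid Q=u_k\}>0$. The OWLS estimator regresses $h(S)$ on $Q$ with weights $\sigma_k^{-2}$, or consistent estimates of them. Its asymptotic variance is
$$
V_{\rm owls}=\Big(\sum_{k=1}^m\pi_ku_ku_k^T/\sigma_k^2\Big)^{-1}.
$$

### 2.2. The semiparametric efficiency bound

Let $V_{\rm eff}$ be the efficiency bound for $\theta$. By the convolution theorem, no regular estimator has a smaller asymptotic variance (van der Vaart, 1998, Section 25.3). Matrix inequalities are understood in the sense of quadratic forms.

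For $v\in[0,\infty)^p$, define a symmetric matrix $\Phi(v)$ by
$$
c^T\Phi(v)c=\min\Big\{\sum_k\pi_kb_k^2\,u_k^Tv:\ b\in\mathbb R^m,\ \sum_k\pi_kb_ku_k=c\Big\},\qquad c\in\mathbb R^p. \tag{2}
$$
If every $u_k^Tv$ is positive, then $\Phi(v)=A(v)^{-1}$, where $A(v)=\sum_k\pi_ku_ku_k^T/(u_k^Tv)$.

**Lemma 1.** *For $a\in\mathbb R^p$, the number $a^TV_{\rm eff}a$ is the minimum of $E\phi^2(Q,S)$ over the functions $\phi$ that satisfy, for some $c\in\mathbb R^p$,*
$$
\sum_k\pi_k\phi(u_k,s)u_k=ah(s)-c\qquad\nu\text{-almost everywhere}. \tag{3}
$$
*Consequently,*
$$
a^TV_{\rm eff}a=\min_c\int(ah-c)^T\Phi(f)(ah-c)\,d\nu. \tag{4}
$$

For $h(s)=I(s\le t)$, this is the result of Ma and Wang (2012, Section 2). Their derivation applies to general $h$ and is recalled in Appendix A.1.

## 3. The largest efficiency gain and its sharpness

### 3.1. A lower bound for all regular estimators

A positive array $x_k(s)$ has *odds ratios at most $R$* if
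$$
x_k(s)x_l(s')\le R\,x_k(s')x_l(s)\qquad\text{for all }k,l,s,s'.
$$
Let $R_g$, $R_f$ and $R_Q$ be the smallest such numbers, possibly infinite, for the arrays $g_k(s)$, $f_j(s)$ and $u_{kj}$. We set $R_Q=\infty$ if some $u_{kj}$ vanishes. A ratio of positive sums lies between the extreme ratios of their terms, so
$$
R_g\le\min(R_Q,R_f).
$$
Put $K_r(1)=1$ and, for $R=e^\Delta>1$,
$$
K_r(R)=\left[\frac{\sinh(\Delta/2)}{r\sinh\{\Delta/(2r)\}}\right]^2.
$$
As $r$ grows, $K_r(R)$ increases from $K_1(R)=1$ to $K_\infty(R)=(R-1)^2/(R\log^2R)$.

**Theorem 1.** *Suppose that $R_g\le R<\infty$, and let $r=\min(p,m-p+1)$. Then*
$$
V_{\rm eff}\le V_{\rm owls}\le K_r(R)\,V_{\rm eff}.
$$
*For $h(s)=I(s\le t)$, it suffices that the odds ratios of $g_k(s)$ be at most $R$ for pairs $s,s'$ on the same side of $t$.*

The proof is in Appendix A.3. When $R_Q$ is finite, the choice $R=R_Q$ gives a guarantee that can be computed before any outcome is observed. Table 1 shows some values. For $p=2$, its rows cover membership probabilities in $[1/3,2/3]$, $[0.2,0.8]$ and $[0.1,0.9]$ respectively.

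Table 1. *The constant of Theorem 1 and the Kantorovich constant*

| $R$ | $K_2(R)$ | $K_3(R)$ | $K_\infty(R)$ | $(1+R)^2/(4R)$ |
|---|---|---|---|---|
| 4 | 1.125 | 1.150 | 1.171 | 1.563 |
| 16 | 1.563 | 1.704 | 1.829 | 4.516 |
| 81 | 2.778 | 3.432 | 4.092 | 20.753 |

**Remark 1.** The outcome $S$ may contain auxiliary measurements on which $h$ does not depend, provided that (1) holds for the whole vector. Therefore, when $R_Q<\infty$, no amount of such information improves on OWLS by more than $K_r(R_Q)$.

### 3.2. Designs that approach the bound

The constant cannot be lowered, even under the stronger assumption $R_Q\le R$, for smooth densities and for a prescribed contrast.

**Theorem 2.** *Let $m\ge p\ge2$, $1<R<\infty$, $0<t<1$, $0\ne a\in\mathbb R^p$ and $\eta>0$, and put $r=\min(p,m-p+1)$. There are a design with exactly $m$ support points and $R_Q\le R$, and positive $C^\infty$ densities on $[0,1]$ with $F_1(t)=\dots=F_p(t)=t$, such that for $h(s)=I(s\le t)$,*
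$$
a^TV_{\rm owls}a\ge\{K_r(R)-\eta\}\,a^TV_{\rm eff}a.
$$

The construction is in Appendix A.4. It puts most of the design mass on $p-1$ points, which leave one direction of $\theta$ unidentified. Information on that direction comes from $r$ rare points, obtained from the cyclic shifts of a geometric progression.

### 3.3. Two sub-populations

Let $\tau(R)=(\sqrt R-1)/(\sqrt R+1)$ be Yule's coefficient of colligation, with $\tau(\infty)=1$. Then $1/K_2(R)=1-\tau(R)^2$. Combining Theorem 1 with the contraction theorem of Birkhoff (1957) separates the roles of the design and the components.

**Corollary 1.** *If $p=2$ or $m=p+1$, then*
$$
V_{\rm eff}\ge\{1-\tau(R_Q)^2\tau(R_f)^2\}\,V_{\rm owls}.
$$
*For $p=2$, the constant is best possible for each pair $R_Q,R_f\in(1,\infty)$.*

In these cases a large gain requires both informative membership probabilities and well separated components.

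To see the sharpness, let $y,y',\lambda\in(0,1)$. Let $Q_1-Q_2$ equal $-y,0,y$ with probabilities $\lambda/2,1-\lambda,\lambda/2$. On $[0,1]$ take $f_1=1+y'\chi$ and $f_2=1-y'\chi$, where $\chi=\pm1$ integrates to zero on each side of $t$. Then $\tau(R_Q)=y$ and $\tau(R_f)=y'$. We show in Appendix A.6 that the efficiency of OWLS for $F_1(t)-F_2(t)$ is exactly
$$
1-(1-\lambda)y^2y'^2, \tag{5}
$$
which approaches the bound as $\lambda\to0$. In this limit the mutual information between $Q$ and $S$ tends to zero. Small mutual information therefore does not make OWLS nearly efficient.

## 4. Understanding the constant

For a positive vector $x$, write $H(x)=(\sum_kx_k^{-1})^{-1}$. The series-parallel inequality states that $\sum_iH(x^{(i)})\le H(\sum_ix^{(i)})$; see Anderson and Duffin (1969). We need a converse.

**Proposition 1.** *Let $x(s)\in(0,\infty)^N$ be integrable with respect to a nonzero measure $\tilde\nu$. Suppose that the vectors $x(s)$ span a space of dimension at most $r$, and that $x_k(s)$ has odds ratios at most $R<\infty$. Then*
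$$
H\Big(\int x\,d\tilde\nu\Big)\le K_r(R)\int H(x)\,d\tilde\nu .
$$

Equality holds for the $r\times r$ circulant array in Appendix A.4. The case $r=2$ can be obtained by applying the Kantorovich inequality at the geometric mean of two vectors, in the spirit of maximin efficient procedures (Gastwirth, 1966). For general $r$ we use the following bound on the chi-square radius of a set with bounded odds ratios.

**Lemma 2.** *Let $\mathcal X\subset(0,\infty)^r$ be nonempty, with $x_ix_j'\le Rx_jx_i'$ for all $x,x'\in\mathcal X$ and all $i,j$. There is a probability vector $\lambda$ such that*
$$
\Big(\sum_ix_i\Big)\Big(\sum_i\lambda_i^2/x_i\Big)\le K_r(R)\qquad\text{for all }x\in\mathcal X.
$$

The proof, in Appendix A.2, represents $\log(x_i/\lambda_i)$, up to a constant, as the score of player $i$ in a weighted tournament. As in Landau's (1953) theorem on score sequences, the extreme scores come from transitive tournaments. A fixed point argument makes $\lambda_i$ proportional to a hyperbolic sine of the weight of player $i$. With that choice the relevant sums telescope, whatever the order of the players.

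## 5. The largest gain for a fixed design

Theorem 1 does not use the masses $\pi_k$, and it says nothing when $R_g=\infty$. For distribution functions, the gain can be computed design by design. With $e_j$ the $j$th unit vector, let
$$
M(v)=\sum_jv_j\Phi(e_j),\qquad
\Gamma=\sup_{v\in(0,\infty)^p}\ \sup_{c\ne0}\ \frac{c^T\Phi(v)c}{c^TM(v)c}\in[1,\infty].
$$
Put $\mu_j=EQ_j$ and $P_j(k)=\pi_ku_{kj}/\mu_j$, so that $P_j$ is the law of $Q$ in the $j$th sub-population. For $p=2$ and $0\le w\le1$, define
$$
\mathcal I(w)=\sum_k\frac{\{P_1(k)-P_2(k)\}^2}{wP_1(k)+(1-w)P_2(k)},
$$
which may be infinite at $w=0$ or $w=1$.

**Theorem 3.** *Fix a design.*

*(i) For every indicator function $h$ and every $f$, $V_{\rm eff}\ge\Gamma^{-1}V_{\rm owls}$. For each $t\in(0,1)$, the constant is best possible for $h(s)=I(s\le t)$ and positive $C^\infty$ densities on $[0,1]$.*

*(ii) $\Gamma=1$ if and only if $m=p$.*

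*(iii) If $p=2$, the inequality in (i) holds for every square integrable $h$, and*
$$
\Gamma^{-1}=\inf_{0<w<1}\mathcal I(w)\Big\{w(1-w)+\frac{w}{\mathcal I(1)}+\frac{1-w}{\mathcal I(0)}\Big\}. \tag{6}
$$

The proof is in Appendix A.5. Part (ii) makes precise the comparison in Section 2.4 of Ma and Wang (2012): OWLS is inefficient for some $f$ exactly when $m>p$.

Their third simulation uses $Q_1\in\{0.15,0.6,0.8\}$. If these values have equal masses, numerical evaluation of (6) gives $\Gamma^{-1}\approx0.90$. No choice of components would then allow a reduction in asymptotic standard error of much more than 5%.

## 6. Genetic examples

### 6.1. QTL mapping in a backcross

Code the left marker, the QTL and the right marker by $\pm1$. In a backcross without interference they form a symmetric Markov chain with uniform marginals. Let $\rho_1,\rho_2\in(0,1/2)$ be the recombination fractions between the QTL and the two markers. The fraction between the markers is then $\rho=\rho_1+\rho_2-2\rho_1\rho_2$. The vector $Q$ is the conditional law of the QTL given both markers.

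**Corollary 2.** *For this design, every $f$ and every square integrable $h$,*
$$
V_{\rm eff}\ \ge\ \Big\{1-\frac{\rho(1-2\rho)}{(1-\rho)^2}\Big\}V_{\rm owls}\ \ge\ \frac34V_{\rm owls}.
$$
*The first constant is best possible when $\rho_1=\rho_2$, and it equals $3/4$ when $\rho=1/3$.*

For $\rho\le0.1$ the efficiency exceeds 90%. Taking $h(s)=s$ gives the same guarantee, within the nonparametric model (1), for optimally weighted Haley–Knott regression.

### 6.2. Studies in which some relatives are genotyped

**Corollary 3.** *Suppose that $e_1,\dots,e_p$ are all support points. Let $\ell_j=P(Q=e_j)/\mu_j$ be the fraction of the $j$th sub-population whose membership is known. Then $\Gamma=1/\min_j\ell_j$.*

For instance, suppose that a random 5% of relatives are genotyped and all other genotypes are uncertain. For suitable components, the efficient estimator of $F(t)$ then reduces the variance of some linear combination by a factor arbitrarily close to 20. Both corollaries are proved in Appendix A.6.

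## 7. Discussion

The efficient estimator requires estimates of densities, while OWLS requires only the $m$ conditional variances. Our results show how much the extra work can return. Under bounded odds ratios the answer is $K_r(R)$, and for distribution functions under a given design it is $\Gamma$.

The comparison concerns first order asymptotic variances, uncensored data and designs with finite support. A parametric model for the components may permit larger gains. For $p\ge3$, we have determined the best constant under a fixed design only for indicator functions, although Theorem 1 covers all square integrable $h$.

## Appendix

### A.1. Properties of $\Phi$ and proof of Lemma 1

The minimum in (2) is attained and is a quadratic form in $c$, since it is a partial minimum of a nonnegative quadratic form. If all $u_k^Tv>0$, the unique minimizer is
$$
b_k=u_k^TA(v)^{-1}c/(u_k^Tv), \tag{A.1}
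$$
and $\Phi(v)=A(v)^{-1}$.

As a minimum of nonnegative linear functions of $v$, the form $c^T\Phi(v)c$ is positively homogeneous, superadditive, nondecreasing and upper semicontinuous. If $v_n\to v$ and $\epsilon>0$, then eventually $v_n\ge(1-\epsilon)v$. Hence it is also lower semicontinuous, and $\Phi$ is continuous on $[0,\infty)^p$. The Cauchy–Schwarz inequality, applied to the $j$th constraint, gives $c^T\Phi(e_j)c\ge c_j^2/\mu_j$. Writing $1_p$ for the vector of ones, we obtain
$$
\operatorname{diag}(v_j/\mu_j)\le M(v)\le\Phi(v)\le(\max_jv_j)\,\Phi(1_p). \tag{A.2}
$$

To prove the lemma, replace $f_j$ by $f_j(1+\epsilon\zeta)$, with $\zeta$ bounded and $\int\zeta f_j\,d\nu=0$. The score is $q_jf_j\zeta/(q^Tf)$, and the derivative of $a^T\theta$ is $a_j\int h\zeta f_j\,d\nu$. Thus $\phi$ is a gradient along these paths exactly when
$$
\int\Big\{\sum_k\pi_k\phi(u_k,s)u_{kj}-a_jh(s)\Big\}\zeta(s)f_j(s)\,d\nu(s)=0
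$$
for all $j$ and $\zeta$. Since $f_j>0$, this is equivalent to (3).

Paths that perturb $\pi$ additionally require $E(\phi\mid Q)$ to be constant. Subtracting $E(\phi\mid Q)$ preserves (3), with a different $c$, and does not increase $E\phi^2$. The bound is therefore the stated minimum, whether or not $\pi$ is known. Minimizing separately for each $s$, with $c$ fixed, gives (4). The integral is finite by (A.2). ∎

For an indicator $h$, let $B_i=\int_{\{h=i\}}\Phi(f)\,d\nu$, $i=0,1$. From (4) and the identity $\sigma_k^{-2}=(u_k^T\theta)^{-1}+\{u_k^T(1_p-\theta)\}^{-1}$,
$$
V_{\rm eff}=(B_1^{-1}+B_0^{-1})^{-1},\qquad
V_{\rm owls}=\{\Phi(\theta)^{-1}+\Phi(1_p-\theta)^{-1}\}^{-1}. \tag{A.3}
$$

In the constructions below we evaluate (A.3) at smooth densities on $[0,1]$ that vanish on part of the interval, with all $\theta_j\in(0,1)$. This causes no loss. Replacing $f_j$ by $(1-\delta)f_j+\delta$ makes the densities positive. Both matrices in (A.3) then converge as $\delta\to0$, by continuity of $\Phi$, (A.2) and dominated convergence.

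### A.2. Proofs of Lemma 2 and Proposition 1

*Proof of Lemma 2.* If $R=1$, all members of $\mathcal X$ are proportional, and we take $\lambda$ proportional to them. Assume that $\Delta=\log R>0$.

For each $i,j$, the numbers $\log(x_i/x_j)$, $x\in\mathcal X$, lie in an interval of length at most $\Delta$. Let $d_{ij}$ be the average of their infimum and supremum. Then $d_{ji}=-d_{ij}$, and every $x\in\mathcal X$ satisfies
$$
\log x_i-\log x_j=d_{ij}+\frac\Delta2t_{ij},\qquad t_{ji}=-t_{ij},\quad|t_{ij}|\le1, \tag{A.4}
$$
for a matrix $(t_{ij})$ depending on $x$.

*Step 1: choice of $\lambda$.* For a probability vector $\omega$, define
$$
\Psi_i(\omega)=\frac2\Delta\operatorname{arsinh}\Big\{\kappa\exp\Big(\sum_j\omega_jd_{ij}\Big)\Big\},
$$
where $\kappa=\kappa(\omega)>0$ is chosen so that $\sum_i\Psi_i(\omega)=1$. The sum is jointly continuous and increases strictly from $0$ to $\infty$ with $\kappa$. Hence $\kappa(\omega)$ is unique and continuous. By Brouwer's theorem, $\Psi$ has a fixed point $\omega$. All its coordinates are positive, and
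$$
s_i:=\sinh(\Delta\omega_i/2)=\kappa\exp\Big(\sum_j\omega_jd_{ij}\Big).
$$
Set $\lambda_i=s_i/\sum_js_j$. Averaging (A.4) over $j$ with weights $\omega_j$ gives
$$
x_i=Cs_ie^{z_i},\qquad z_i=\frac\Delta2\sum_j\omega_jt_{ij},
$$
with $C>0$ independent of $i$. Therefore
$$
\Big(\sum_ix_i\Big)\Big(\sum_i\frac{\lambda_i^2}{x_i}\Big)
=\frac{(\sum_is_ie^{z_i})(\sum_is_ie^{-z_i})}{(\sum_is_i)^2}. \tag{A.5}
$$

*Step 2: the numerator.* We claim that for every skew-symmetric $(t_{ij})$ with entries in $[-1,1]$,
$$
\sum_is_ie^{z_i}\le\sinh(\Delta/2). \tag{A.6}
$$
Any linear functional of $z$ can be written as
$$
\sum_i\beta_i\omega_iz_i=\frac\Delta2\sum_{i<j}\omega_i\omega_j(\beta_i-\beta_j)t_{ij}.
$$
It is maximized by ordering the indices so that $\beta$ is nondecreasing, and taking $t_{ij}=1$ whenever $i$ comes after $j$. By separation, every possible $z$ lies in the convex hull of the $r!$ vectors produced by orderings. The left side of (A.6) is convex in $z$, so it is enough to check these vectors.

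Relabel so that the ordering is $1,\dots,r$. Put $W_0=0$ and $W_i=\omega_1+\dots+\omega_i$. Then $z_i=\Delta(W_{i-1}+W_i-1)/2$, and
$$
2s_ie^{z_i}=e^{\Delta(W_i-1/2)}-e^{\Delta(W_{i-1}-1/2)}.
$$
The sum over $i$ telescopes to $2\sinh(\Delta/2)$. This proves (A.6).

*Step 3: conclusion.* Apply (A.6) to $(t_{ij})$ and to $(-t_{ij})$. The numerator in (A.5) is then at most $\sinh^2(\Delta/2)$. By convexity of $\sinh$ on $[0,\infty)$, we have $\sum_is_i\ge r\sinh\{\Delta/(2r)\}$. Thus (A.5) is at most $K_r(R)$. ∎

*Proof of Proposition 1.* The mean of a bounded finite-dimensional random vector belongs to the convex hull of its range. Apply this to $(x,H(x))/\sum_kx_k$ under the probability measure proportional to $(\sum_kx_k)\,d\tilde\nu$. We obtain points $s_1,\dots,s_n$ and weights $\omega_i>0$ with
$$
\sum_i\omega_ix(s_i)=\int x\,d\tilde\nu,\qquad
\sum_i\omega_iH\{x(s_i)\}\le\int H(x)\,d\tilde\nu. \tag{A.7}
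$$

If $n>r$, there is a nontrivial relation $\sum_i\beta_ix(s_i)=0$. Its coefficients take both signs, because the vectors are positive. Choose the overall sign so that $\sum_i\beta_iH\{x(s_i)\}\ge0$. Replace $\omega$ by $\omega-\epsilon\beta$, increasing $\epsilon$ until a weight vanishes. This preserves (A.7), so we may assume that $n\le r$.

Let $X_{ki}=\omega_ix_k(s_i)$ and $H_i=\omega_iH\{x(s_i)\}$. Lemma 2, applied to the rows of $X$, gives a probability vector $\lambda$ with
$$
\sum_i\frac{\lambda_i^2}{X_{ki}}\le\frac{K_n(R)}{\sum_iX_{ki}}\qquad\text{for every }k.
$$
Summing over $k$ yields $\sum_i\lambda_i^2/H_i\le K_n(R)/H(\int x\,d\tilde\nu)$. By the Cauchy–Schwarz inequality, the left side is at least $1/\sum_iH_i$. The result follows from (A.7) and $K_n(R)\le K_r(R)$. ∎

### A.3. Proof of Theorem 1

Fix $a\ne0$, and put $\gamma=V_{\rm owls}a$ and $y_k=u_k^T\gamma$. Then
$$
a=\sum_k\pi_ky_ku_k/\sigma_k^2.
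$$
The function $\phi(u_k,s)=y_k\{h(s)-u_k^T\theta\}/\sigma_k^2$ satisfies (3) and has second moment $a^TV_{\rm owls}a$. This proves the first inequality. We prove the second in three steps.

*Step 1: decomposition of $\gamma$.* We use a conformal decomposition into elementary vectors (Rockafellar, 1969). Consider the polyhedral cone
$$
\{\xi\in\mathbb R^p:\ y_k\,u_k^T\xi\ge0\text{ if }y_k\ne0,\quad u_k^T\xi=0\text{ if }y_k=0\}.
$$
It contains $\gamma$, and it contains no line because the $u_k$ span $\mathbb R^p$. Hence $\gamma=\sum_l\gamma_l$ for finitely many nonzero vectors on its extreme rays. Each $\gamma_l$ is orthogonal to $p-1$ linearly independent support points.

Put $y_{kl}=u_k^T\gamma_l$ and $D_l=\{k:y_{kl}\ne0\}$. Then $1\le|D_l|\le m-p+1$, and $y_ky_{kl}>0$ for $k\in D_l$. For every $k$,
$$
\sum_{l:\,k\in D_l}y_{kl}/y_k\le1, \tag{A.8}
$$
since the sum equals one if $y_k\ne0$ and is empty otherwise. Let $w_{kl}=\pi_ky_ky_{kl}$ and
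$$
\alpha_l=a^T\gamma_l=\sum_{k\in D_l}w_{kl}/\sigma_k^2>0.
$$
Note that $\sum_l\alpha_l=a^TV_{\rm owls}a$.

*Step 2: a bound for each $l$.* Let $\phi$ be any solution of (3). Taking the inner product of (3) with $\gamma_l$ gives
$$
\sum_{k\in D_l}\pi_ky_{kl}\phi(u_k,s)=\alpha_l\{h(s)-c_l\},\qquad c_l=c^T\gamma_l/\alpha_l.
$$
Define $x(s)=(g_k(s)/w_{kl})_{k\in D_l}$. By the Cauchy–Schwarz inequality,
$$
\sum_{k\in D_l}\pi_k\frac{y_{kl}}{y_k}\phi^2(u_k,s)g_k(s)\ge\alpha_l^2\{h(s)-c_l\}^2H\{x(s)\}. \tag{A.9}
$$

The vectors $x(s)$ are linear images of $f(s)$, so they span at most $\min(p,|D_l|)\le r$ dimensions. Their odds ratios are at most $R$. Apply Proposition 1 with $d\tilde\nu=(h-c_l)^2d\nu$. Since $\int(h-c_l)^2g_k\,d\nu\ge\sigma_k^2$ and $H$ is increasing,
$$
K_r(R)\int(h-c_l)^2H(x)\,d\nu\ge\Big(\sum_{k\in D_l}w_{kl}/\sigma_k^2\Big)^{-1}=\frac1{\alpha_l}. \tag{A.10}
$$

Suppose instead that $h(s)=I(s\le t)$, with the odds ratios bounded only on each side of $t$. Let $H_i=H(\int_{\{h=i\}}x\,d\nu)$, $i=0,1$. Applying Proposition 1 on each side shows that the left side of (A.10) is at least
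$$
(1-c_l)^2H_1+c_l^2H_0\ge(H_1^{-1}+H_0^{-1})^{-1}.
$$
Here
$$
H_1^{-1}+H_0^{-1}=\sum_{k\in D_l}w_{kl}\Big(\frac1{u_k^T\theta}+\frac1{1-u_k^T\theta}\Big)=\alpha_l,
$$
so (A.10) holds in this case too.

*Step 3: summation.* Integrate (A.9), use (A.10), and sum over $l$. By (A.8),
$$
E\phi^2\ge\sum_l\alpha_l/K_r(R)=a^TV_{\rm owls}a/K_r(R).
$$
Lemma 1 completes the proof. ∎

### A.4. Proof of Theorem 2

If $r=1$, take uniform densities and any $p$ linearly independent support points close enough to $1_p/p$. Assume now that $r\ge2$.

*The rare support points.* Put
$$
\xi=R^{1/r},\qquad Z=\sum_{i=0}^{r-1}\xi^i,\qquad Z'=\sum_{i=0}^{r-1}\xi^{-i}.
$$
Summing the progressions gives $ZZ'=r^2K_r(R)$. Write $[n]\in\{0,\dots,r-1\}$ for the residue of $n$ modulo $r$, and let
$$
X_{ki}=\xi^{[i-k]}/Z,\qquad1\le k,i\le r.
$$
For fixed $k,l$, the difference $[i-k]-[i-l]$ takes at most two values, which differ by $r$. Thus $X$ has odds ratios at most $R$. Each row of $X$ sums to one, and each column has $H$-value $1/(ZZ')$.

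Partition $\{1,\dots,p\}$ into nonempty sets $J_1,\dots,J_r$. For $k\le r$, define the probability vector $u_k$ by $u_{kj}=X_{ki}/|J_i|$ for $j\in J_i$.

*The other support points.* Let $\bar u_j=1/(r|J_i|)$ for $j\in J_i$. The odds ratios between $\bar u$ and each $u_k$ are at most $\xi^{r-1}<R$. Hence $\bar u$ has a convex open neighbourhood $O$ in the simplex, containing none of $u_1,\dots,u_r$, such that $O\cup\{u_1,\dots,u_r\}$ has odds ratios at most $R$.

The vectors $\gamma$ for which $q^T\gamma$ takes both signs on $O$ form a nonempty open set. Choose one with $a^T\gamma\ne0$ and $u_k^T\gamma\ne0$ for all $k\le r$. The open cone generated by $O$ meets $\gamma^\perp$. We can therefore choose $u_{r+1},\dots,u_{r+p-1}\in O$ forming a basis of $\gamma^\perp$. As $r+p-1\le m$, we complete the support with further distinct points of $O$, if any are needed.

Assign masses proportional to $\epsilon/(u_k^T\gamma)^2$ for $k\le r$, to $1$ for $r<k\le r+p-1$, and to $\epsilon^2$ for the rest. The normalizing constant cancels in the ratio of variances, and we omit it.

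For nonzero $v\ge0$ we have $A(v)=A_0+\epsilon A_1+\epsilon^2A_2$. The kernel of $A_0$ is spanned by $\gamma$, and $\gamma^TA_1\gamma=\sum_{k\le r}(u_k^Tv)^{-1}$. Block inversion with respect to $\gamma^\perp\oplus\mathbb R\gamma$ gives
$$
\epsilon\,\Phi(v)\longrightarrow H(u_1^Tv,\dots,u_r^Tv)\,\gamma\gamma^T\qquad(\epsilon\to0). \tag{A.11}
$$

*The densities.* Take smooth densities $d_1,\dots,d_r$ on $[0,1]$ with disjoint supports, each giving mass $t$ to $[0,t]$. Put $f_j=d_i$ for $j\in J_i$, and let $1_{J_i}$ be the indicator vector of $J_i$. By homogeneity of $\Phi$ and (A.3),
$$
V_{\rm eff}=t(1-t)\sum_i\Phi(1_{J_i}),\qquad V_{\rm owls}=t(1-t)\Phi(1_p).
$$
Since $u_k^T1_{J_i}=X_{ki}$, (A.11) yields
$$
\frac{a^TV_{\rm owls}a}{a^TV_{\rm eff}a}\longrightarrow\frac{1/r}{r/(ZZ')}=K_r(R).
$$
Fix a sufficiently small $\epsilon$, and then make the densities positive as at the end of Appendix A.1. This leaves $F(t)=t1_p$ unchanged. ∎

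### A.5. Proof of Theorem 3

*(i)* By (A.2), $B_1\ge M(\theta)\ge\Gamma^{-1}\Phi(\theta)$, and likewise $B_0\ge\Gamma^{-1}\Phi(1_p-\theta)$. The inequality follows from (A.3); it is trivial if $\Gamma=\infty$.

For sharpness, fix $v\in(0,\infty)^p$ and a small $\epsilon>0$. Choose smooth densities with disjoint supports and $F(t)=\epsilon v$. Then $B_1=\epsilon M(v)$ and $B_0=M(1_p-\epsilon v)$. By (A.3),
$$
V_{\rm eff}/\epsilon\to M(v),\qquad V_{\rm owls}/\epsilon\to\Phi(v)\qquad(\epsilon\to0).
$$
The approximation in Appendix A.1 now shows that $\Gamma^{-1}$ cannot be increased.

*(ii)* If $m=p$, the constraint in (2) determines $b$. Hence $\Phi$ is linear and $\Gamma=1$.

Conversely, suppose that $\Gamma=1$, so that $\Phi=M$. Fix $c$, and let $b$ be the minimizer in (2) at $v=1_p$. Then
$$
\sum_j\sum_k\pi_kb_k^2u_{kj}=\sum_jc^T\Phi(e_j)c.
$$
Thus $b$ is a minimizer at every $e_j$, and therefore at every positive $v$.

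Let $\mathcal W=\{(u_k^T\xi)_{k\le m}:\xi\in\mathbb R^p\}$. By (A.1), $b$ ranges over $\mathcal W$ as $c$ varies, and $(b_k\,u_k^Tv)_k\in\mathcal W$ for all positive $v$. So $\mathcal W$ is closed under coordinatewise products. It contains the constants and separates the $m$ indices. Hence $\mathcal W=\mathbb R^m$ and $m=p$.

*(iii)* Let $v_j>0$ be the variance of $h$ under $f_j$. From (4) and (A.2),
$$
a^TV_{\rm eff}a\ge\min_c\sum_{j=1}^2\int(ah-c)^T\Phi(e_j)(ah-c)f_j\,d\nu. \tag{A.12}
$$
Both the right side and $V_{\rm owls}$ depend on $h$ and $f$ only through $\theta$ and $v=(v_1,v_2)^T$. If $\theta_1=\theta_2$, they equal $a^TM(v)a$ and $\Phi(v)$ respectively, and the inequality follows.

If $\theta_1\ne\theta_2$, take the monic quadratic whose value at $\theta_j$ is $-v_j$ for $j=1,2$. Its roots satisfy $z_0<\theta_j<z_1$. A variable with values in $\{z_0,z_1\}$ and mean $\theta_j$ has variance $(\theta_j-z_0)(z_1-\theta_j)=v_j$. We may thus evaluate the right side of (A.12) and $V_{\rm owls}$ for an affine function of an indicator with mean vector $\theta^*=(\theta-z_01_p)/(z_1-z_0)$. The right side of (A.12) becomes
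$$
(z_1-z_0)^2\,a^T\{M(\theta^*)^{-1}+M(1_p-\theta^*)^{-1}\}^{-1}a.
$$
As in (i), this is at least $\Gamma^{-1}a^TV_{\rm owls}a$.

To prove (6), use homogeneity to write $v=(w/\mu_1,(1-w)/\mu_2)^T$. Put $x_j=c_j/\mu_j$ and $\bar x=wx_1+(1-w)x_2$. Problem (2) minimizes the second moment of $b$ under $wP_1+(1-w)P_2$. The constraints say that $b$ has mean $\bar x$ under this law and that $\sum_kb_k\{P_1(k)-P_2(k)\}=x_1-x_2$. The Cauchy–Schwarz inequality and its equality case give
$$
c^T\Phi(v)c=\bar x^2+(x_1-x_2)^2/\mathcal I(w). \tag{A.13}
$$
This remains true at an endpoint where $\mathcal I(w)=\infty$, because the second constraint can then be met at no cost. Using (A.13) at $w=0$ and $w=1$,
$$
c^TM(v)c=\bar x^2+(x_1-x_2)^2\Big\{w(1-w)+\frac w{\mathcal I(1)}+\frac{1-w}{\mathcal I(0)}\Big\}.
$$
Since $M\le\Phi$, the ratio $c^TM(v)c/c^T\Phi(v)c$ is smallest when $\bar x=0$. This proves (6). ∎

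### A.6. Proofs of the corollaries

We first record a formula for symmetric designs. If $p=2$ and $D=Q_1-Q_2$ is symmetric about zero, then $\mu_1=\mu_2=1/2$ and
$$
\mathcal I(w)=4E\frac{D^2}{1-(2w-1)^2D^2}. \tag{A.14}
$$

*Proof of Corollary 1.* We use the following theorem (Birkhoff, 1957; Eveson and Nussbaum, 1995). A positive matrix with largest odds ratio $R$ has Lipschitz constant exactly $\tau(R)$ for the projective metric $d(x,x')=\log\max_{i,j}\{x_ix'_j/(x_jx'_i)\}$.

If all $u_{kj}>0$, each $2\times2$ subarray of $g_k(s)$ is the product of a $2\times p$ subarray of $u_{kj}$ and a $p\times2$ subarray of $f_j(s)$. Hence $\tau(R_g)\le\tau(R_Q)\tau(R_f)$. If some $u_{kj}=0$, the same inequality follows from $R_g\le R_f$. Now apply Theorem 1, where $r\le2$. The claim is trivial when $R_g=\infty$.

For (5), take $a=(1,-1)^T$ and $v_\pm=(1\pm y',1\mp y')^T$. By (A.3),
$$
V_{\rm eff}=t(1-t)\{\Phi(v_+)+\Phi(v_-)\}/2,\qquad V_{\rm owls}=t(1-t)\Phi(1_2).
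$$
By (A.13) and (A.14),
$$
a^T\Phi(v_\pm)a=4y'^2+\frac{4(1-y^2y'^2)}{\lambda y^2},\qquad a^T\Phi(1_2)a=\frac4{\lambda y^2}.
$$
Their ratio is (5). ∎

*Proof of Corollary 2.* Put $\alpha=1-2\rho_1$, $\beta=1-2\rho_2$ and $x=\alpha\beta=1-2\rho$. The variable $D$ is symmetric. By Bayes' rule, $|D|=|\alpha\pm\beta|/(1\pm x)$ with probabilities $(1\pm x)/2$.

Let $T=D^2/(1-D^2)$, $y=\alpha^2+\beta^2$ and $N=(1-\alpha^2)(1-\beta^2)$. Then $T$ takes the values $T_\pm=(\alpha\pm\beta)^2/N$, and
$$
ET=(y+2x^2)/N,\qquad\operatorname{var}T=4x^2(1-x^2)/N^2.
$$
Put $\delta=4w(1-w)\in(0,1]$. By (A.14), the expression minimized in (6) is
$$
E\Big(\frac T{1+\delta T}\Big)\Big(\delta+\frac1{ET}\Big)
=1-\frac{\delta\operatorname{var}T}{ET\,(1+\delta T_+)(1+\delta T_-)}.
$$
Here we applied to $X=1+\delta T$ the identity $E(1/X)-1/EX=\operatorname{var}X/(X_+X_-EX)$, valid for a variable with two positive values $X_\pm$.

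Now $(1+\delta T_+)(1+\delta T_-)\ge\delta(1+T_++T_-)=\delta(1+y+x^2)/N$. Since $y\ge2x$,
$$
1-\Gamma^{-1}\le\frac{4x^2(1-x^2)}{(y+2x^2)(1+y+x^2)}\le\frac{2x(1-x)}{(1+x)^2}=\frac{\rho(1-2\rho)}{(1-\rho)^2}.
$$
If $\alpha=\beta$, then $T_-=0$ and $y=2x$, and equality holds throughout at $\delta=1$. Finally, $(1-\rho)^2-4\rho(1-2\rho)=(1-3\rho)^2$. Theorem 3 gives the result. ∎

*Proof of Corollary 3.* In (2) with $v=e_j$, each constraint $i\ne j$ can be met at no cost by adjusting $b$ at the support point $e_i$. Thus $c^T\Phi(e_j)c=c_j^2/\mu_j$ and $M(v)=\operatorname{diag}(v_j/\mu_j)$.

Keeping only the support points $e_j$ in $A(v)$ gives $A(v)\ge\operatorname{diag}(\ell_j\mu_j/v_j)$. Hence $\Gamma\le1/\min_j\ell_j$.

Conversely, $\Phi(v)\le\Gamma M(v)$ implies $v_jA_{jj}(v)\ge\mu_j/\Gamma$. Let $v_j\to0$ with the other coordinates fixed. The left side tends to $P(Q=e_j)=\ell_j\mu_j$, so $\Gamma\ge1/\ell_j$ for every $j$. ∎
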